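# One or two conditional incentive constraints can separate the replicator dynamics from equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the single-population replicator dynamics in finite symmetric two-player games, and equilibrium concepts lying between the Hannan set and correlated equilibrium. We characterize the finite systems of deviations for which, in some game, every strategy used in equilibrium is eliminated from an open set of initial conditions. With at least four strategies, adding one conditional incentive constraint to those of the Hannan set is enough. With one such constraint, elimination never occurs from almost all initial conditions. With two, it does in an explicit 6×6 game, and six strategies are necessary. We also obtain an open set of symmetric 6×6 games in which every strategy used in correlated equilibrium is eliminated from almost all initial conditions.

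*JEL classification:* C72; C73

*Keywords:* Replicator dynamics; Correlated equilibrium; Hannan set; Rock-Paper-Scissors

## 1. Introduction

Along any interior solution of the replicator dynamics, the average joint distribution of play approaches the Hannan set (Hofbauer et al., 2009). This set is defined by *unconditional* incentive constraints: no player gains by replacing all her recommendations with one fixed strategy (Moulin and Vial, 1978). Some strategy used in the Hannan set therefore always survives. Correlated equilibrium imposes *conditional* constraints: a player who is recommended $i$ does not gain by switching to $j$. Viossat (2007) found 4×4 games in which every strategy used in correlated equilibrium dies out from an open set of initial conditions, and Viossat (2008) extended this to nearby games and other dynamics. These results raise two questions.

First, where between the two concepts does the link with the dynamics break? Viossat (2007, Section 7) contrasts the two ends of the range. Between them lie the Φ-equilibria of Greenwald and Jafari (2003) and Stoltz and Lugosi (2007), for which Piliouras et al. (2022) obtain positive results in generic 2×2 games. Dropping constraints enlarges the set of strategies used in equilibrium, and so makes it harder to eliminate all of them.

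Second, from how many initial conditions can elimination occur? In the 4×4 examples the equilibrium is strict, so it attracts an open set. Viossat (2014) gives a 7×7 game in which the support of the unique Nash equilibrium is eliminated from almost all initial conditions. That game has other correlated equilibria, and he leaves the corresponding question for correlated equilibrium open.

This note treats both questions for symmetric $N\times N$ games played in a single population. The table shows when there is a game in which all strategies used in equilibrium are eliminated. Its first row is the known result recalled above.

| Conditional constraints added to the Hannan set | From an open set of initial conditions | From almost all initial conditions |
|---|---|---|
| None | never | never |
| One | if and only if $N\ge4$ | never |
| Two involving four distinct strategies, or any larger set | if and only if $N\ge4$ | if and only if $N\ge6$ |

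The last row includes correlated equilibrium, for which elimination from almost all initial conditions holds on an open set of symmetric 6×6 games. The middle column is a special case of a characterization covering every finite system of deviations that contains the unconditional ones.

Sections 2 and 3 give definitions and tools, and Section 4 proves the characterization. Section 5 proves the negative entries of the last column. Sections 6 and 7 analyze the 6×6 example, and Section 8 collects some remarks.

## 2. Notation and definitions

A symmetric game has strategy set $I=\{1,\dots,N\}$ and payoff matrix $U=(u_{ij})$. Let $S_N$ be the simplex of mixed strategies, with vertices $e_1,\dots,e_N$. For $T\subset I$, write $x(T)=\sum_{i\in T}x_i$. The replicator dynamics is

$$\dot x_i=x_ig_i,\qquad g_i=(Ux)_i-x\cdot Ux .$$

A solution is *interior* if all its coordinates are positive. It then satisfies

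$$\int_0^t g_i\,ds=\ln\frac{x_i(t)}{x_i(0)}\le-\ln x_i(0).\tag{1}$$

Strategy $i$ is *eliminated* if $x_i(t)\to0$. If an interior solution converges, its limit is a symmetric Nash equilibrium (Weibull, 1995).

A *deviation* is an $N\times N$ matrix $L$ with nonnegative off-diagonal entries and zero row sums. The entry $L_{ik}$ is the rate at which recommendation $i$ is replaced by $k$. The resulting gain at the profile $(i,j)$ is

$$(LU)_{ij}=\sum_k L_{ik}(u_{kj}-u_{ij}).$$

We view $L$ as the generator of a Markov chain on $I$ and speak of its transient and recurrent strategies. We say that $i$ *leads to* $k\ne i$ if $L_{ik}>0$.

The *swap* $E^{ij}$ has rate 1 from $i$ to $j$ and no other transition. The *unconditional deviations* are $H^k=\sum_{i\ne k}E^{ik}$. For $p\in\mathbb R^N_+$, put $H^p=\sum_kp_kH^k$.

Throughout, $\Phi$ is a finite set of deviations containing $H^1,\dots,H^N$, and $\operatorname{cone}\Phi$ is the set of its nonnegative combinations.

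**Definition.** A probability $\mu$ on $I\times I$ is a *Φ-equilibrium* if, for every $L\in\Phi$,

$$\sum_{i,j}\mu(i,j)(LU)_{ij}\le0\quad\text{and}\quad\sum_{i,j}\mu(i,j)(LU)_{ji}\le0 .$$

Strategy $i$ is *used* if $\mu(i,j)>0$ for some Φ-equilibrium $\mu$ and some $j$. An interior solution *avoids* $\Phi$ if it eliminates every used strategy.

If $\Phi$ contains only the unconditional deviations, we obtain the Hannan set. Each swap adds one conditional constraint, imposed on both players. With all swaps we obtain the correlated equilibria. Every correlated equilibrium is a Φ-equilibrium, so the support of a symmetric Nash equilibrium consists of used strategies.

Adding a constant to a column of $U$ changes neither the dynamics nor $LU$.

## 3. Dual vectors and Rock-Paper-Scissors games

The first lemma adapts the duality arguments of Hart and Schmeidler (1989), Nau and McCardle (1990) and Myerson (1997). Call $L\in\operatorname{cone}\Phi$ a *certificate* for $T\subset I$ if the matrix

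$$D=LU+(LU)^{\top}$$

is entrywise nonnegative and $D_{ij}>0$ whenever $i\in T$.

**Lemma 3.1.**

*(a) No strategy in $T$ is used if and only if $T$ has a certificate.*

*(b) Let $L$ be a certificate for $T$. Then all strategies in $T$ are transient. Moreover, if $p\in S_N$ and $p^\top L=0$, then no strategy in $T$ is a best reply to $p$, and best replies to $p$ lead only to best replies to $p$. In particular, some recurrent class consists of best replies to $p$.*

**Proof.** (a) Given a certificate, every Φ-equilibrium satisfies $\sum\mu(i,j)D_{ij}\le0$, and so vanishes on the rows in $T$.

Conversely, suppose that no strategy in $T$ is used. Let $\mu\ge0$ satisfy $\sum\mu(i,j)[(LU)_{ij}+(LU)_{ji}]\le0$ for all $L\in\Phi$. Then $\mu+\mu^\top$ is zero or a multiple of a Φ-equilibrium, so $\sum_{i\in T}\sum_j\mu(i,j)=0$. By Farkas' lemma, some $L\in\operatorname{cone}\Phi$ satisfies $D_{ij}\ge\mathbf 1_{\{i\in T\}}$ for all $i,j$.

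(b) If $p^\top L=0$, then $p\cdot Dp=0$, so $p(T)=0$. Every recurrent strategy is in the support of such a $p$, so the strategies in $T$ are transient. Next, $LUp=Dp$. Hence

$$\sum_kL_{ik}\big[(Up)_k-(Up)_i\big]\ge0$$

for all $i$, strictly for $i\in T$. The remaining claims follow. □

Up to constants added to its columns, a Rock-Paper-Scissors (RPS) game has a payoff matrix

$$B=\begin{pmatrix}0&-a_2&b_3\\ b_1&0&-a_3\\ -a_1&b_2&0\end{pmatrix},\qquad a_i,b_i>0.\tag{2}$$

Its Nash equilibrium is completely mixed and is its only correlated equilibrium (Viossat, 2007, Proposition 1). The game is *outward* if $a_1a_2a_3>b_1b_2b_3$.

Counting indices modulo 3, associate with $B$ the deviation $\Lambda$ given by

$$\Lambda_{i,i+1}=a_i,\qquad\Lambda_{i,i-1}=b_i.\tag{3}$$

These rates are the multipliers in Viossat's proof of uniqueness. We shall read (3) backwards: every three-state chain with positive rates defines an RPS game.

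**Lemma 3.2.** *The matrix $\Lambda B$ is antisymmetric.*

**Proof.** We have $(\Lambda B)_{ii}=a_ib_i-b_ia_i=0$ and

$$(\Lambda B)_{i,i+1}=a_ia_{i+1}+b_ia_{i+1}+b_ib_{i+1}=-(\Lambda B)_{i+1,i}.\qquad\square$$

The next lemma is the standard rescaling of RPS games (Zeeman, 1980; Hofbauer and Sigmund, 1998).

**Lemma 3.3.** *If $B$ is outward, there are $d_1,d_2,d_3>0$ and a completely mixed $\pi\in S_3$ with the following property. For nonzero $v\in\mathbb R^3_+$, let $s=\sum_iv_i/d_i$ and $y_i=v_i/(sd_i)$. Then*

$$(\pi-y)\cdot Bv=-\tfrac s2\,\|y-\pi\|^2 .$$

**Proof.** Composing the three relations $d_{i+1}=(1+b_id_i)/a_{i+1}$ gives an affine map with positive intercept and slope in $(0,1)$. They therefore have a positive solution. The RPS game $\tilde B=B\operatorname{diag}(d)$ satisfies $\tilde B_{ij}+\tilde B_{ji}=-1$ for $i\ne j$. Let $\pi$ be its equilibrium. Since $Bv=s\tilde By$ and $(\pi-y)\cdot\tilde B\pi=0$, the left-hand side equals $-s(y-\pi)\cdot\tilde B(y-\pi)=-\frac s2\|y-\pi\|^2$. □

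## 4. Elimination from an open set of initial conditions

Let $T$ be a set of transient strategies of a deviation $L$. We say that $L$ is *tame on $T$* if it has one of the following forms.

- **Unconditional.** There is $p\in\mathbb R^N_+$ with $L_{ik}=p_k$ for all $i\in T$ and $k\neq i$.
- **Funnel.** There is $r\notin T$ such that the strategies in $T$ lead only to $r$.
- **Relay.** There are $j\in T$ and $r\notin T$ such that $j$ leads only to $r$. The other strategies $i\in T$ lead only to $j$ or $r$, at rates $L_{ij}$ and $L_{ir}$ that do not depend on $i$.

**Proposition 1.** *The following are equivalent.*

*(i) In some $N\times N$ game, some interior solution avoids $\Phi$.*

*(ii) In some $N\times N$ game, the solutions starting in a nonempty open set avoid $\Phi$.*

*(iii) Some $L\in\operatorname{cone}\Phi$ has a set of at least three transient strategies on which it is not tame.*

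Clearly (ii) implies (i). By Lemma 3.1, the next lemma shows that (i) implies (iii).

**Lemma 4.1.** *Suppose that an interior solution avoids $\Phi$. Let $T$ be the set of unused strategies and $L$ a certificate for $T$. Then $|T|\ge3$ and $L$ is not tame on $T$.*

**Proof.** We have $x(T)\to1$, and the face spanned by $T$ contains no symmetric Nash equilibrium. The solution therefore does not converge, so $|T|\geq2$.

Suppose that $T=\{1,2\}$, and let $f(x)=(Ux)_1-(Ux)_2$, the derivative of $\ln(x_1/x_2)$. If $f$ does not vanish identically on the edge $[e_1,e_2]$, it has at most one zero there. Every other interior level of $x_1/(x_1+x_2)$ can eventually be crossed in one direction only. The solution then converges, a contradiction.

If $f$ vanishes on the edge, normalize the columns so that $u_{ij}=0$ for $i,j\le2$. Then $x\cdot Ux\to0$. By (1), any limit point $q$ of the time-average of $x$ satisfies $(Uq)_k\le0=q\cdot Uq$ for all $k$. So $q$ is an equilibrium on the edge, again a contradiction. Hence $|T|\ge3$.

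Now put

$$R(x)=\sum_{i\in T}x_i(LUx)_i=\sum_{i\in T}x_i\sum_kL_{ik}(g_k-g_i).$$

On the face spanned by $T$, $R(x)=\frac12x\cdot Dx>0$. Along the solution, $R$ is thus eventually bounded below by a positive constant. We rule out the three tame forms.

In the unconditional case, $R=\sum_kp_kg_k+o(1)$, which contradicts (1).

In the funnel case, $L_{ir}>0$ for all $i\in T$, by transience. The function $\sum_{i\in T}L_{ir}x_i/x_r$ has derivative $-R/x_r$, so it is bounded. This is impossible, since $x(T)\to1$ and $x_r\to0$.

In the relay case, let $\lambda$ and $\nu$ be the common rates to $j$ and to $r$, and let $\kappa=L_{jr}$. Transience gives $\kappa>0$ and $\lambda+\nu>0$. With $\rho=(x(T)-x_j)/x_j$,

$$R/x_j=(\kappa+\nu\rho)(g_r-g_j)-(\lambda+\nu)\dot\rho .$$

Hence $\ln(x_r/x_j)-F(\rho)$ eventually increases, where

$$F(\rho)=\int_0^\rho\frac{\lambda+\nu}{\kappa+\nu s}\,ds\ \ge\ \ln\Big(1+\frac{\lambda+\nu}{\kappa}\rho\Big).$$

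So $x_r$ is bounded below by a positive multiple of $x(T)$, a contradiction. □

**Proof that (iii) implies (ii).** Let $L$ and $T$ be as in (iii), and fix a recurrent strategy $r$.

*Step 1: choosing three strategies.* We claim that there are distinct $i,i'\in T$ and $k\notin\{i,i',r\}$ for which one of the following holds:

- (A) $L_{ik}\ne L_{i'k}$;
- (B) there are numbers $p_l$, $l\ne r$, with $L_{jl}=p_l$ for all $j\in T$ and $l\notin\{j,r\}$, and moreover $p_k>0$ and $L_{ir}\ne L_{i'r}$.

If (A) never holds, the numbers $p_l$ exist. They are not all zero, since $L$ is not a funnel. The rate $L_{jr}$ is not constant on $T$, since $L$ is not unconditional. If (B) also never holds, then for each $k$ with $p_k>0$, this rate is constant on $T\setminus\{k\}$. Such a $k$ must lie in $T$, and it is unique because $|T|\ge3$. Then $L$ is a relay, a contradiction.

Relabel so that $i=2$, $i'=3$, and $1$ is a third element of $T$.

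*Step 2: an outward RPS game.* For $c>0$, let $L'=L+cH^r\in\operatorname{cone}\Phi$. Strategies 1, 2 and 3 remain transient, since they lead to $r$ and cannot be reached from it. Given vectors $m^l\in S_3$ for $l>3$, define rates on $\{1,2,3\}$ by

$$\Lambda_{ij}=L'_{ij}+\sum_{l>3}L'_{il}\,m^l_j\qquad(i\ne j).$$

Put $K=\Lambda_{12}\Lambda_{23}\Lambda_{31}-\Lambda_{13}\Lambda_{32}\Lambda_{21}$. We show that $K$ is not identically zero as a function of $c$ and the $m^l$. Take $m^r=(0,\frac12,\frac12)$.

In case (A), the coefficient of $c^2$ in $K$ is

$$\tfrac14\Big(L_{31}-L_{21}+\sum_{l>3,\ l\ne r}(L_{3l}-L_{2l})m^l_1\Big),$$

which is nonzero for some choice of the $m^l$.

In case (B), take $m^l=e_1$ for $l\ne r$. Then $\Lambda_{21}=\Lambda_{31}=\sum_{l\notin\{2,3,r\}}p_l>0$, and the coefficient of $c$ in $K$ is $\frac14\Lambda_{21}(L_{2r}-L_{3r})\ne0$.

By continuity, we may fix $c>0$ and completely mixed $m^l$ with $K\neq0$. Exchanging labels 2 and 3 if necessary, we have $K>0$. All rates of $\Lambda$ are positive, so (2) and (3) define an outward game $B$.

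*Step 3: the full game.* Let $h_i$ be the expected time the chain $L'$ takes to reach a recurrent strategy from $i$. Thus $(L'h)_i=-1$ for transient $i$ and $(L'h)_i=0$ otherwise. For $0<\alpha\le1$ and $M>0$, set

$$u_{ij}=\begin{cases}B_{ij}&i,j\le3,\\ m^i\cdot Be_j+\alpha&j\le3<i,\\ -Mh_i&j>3.\end{cases}$$

As in Viossat (2007), each added strategy earns, against the RPS strategies, the payoff of a mixture of them plus a bonus.

For $i,j\le3$, we have $(L'U)_{ij}\ge(\Lambda B)_{ij}+c\alpha$. For $j>3$, $(L'U)_{ij}$ equals $M$ if $i$ is transient and $0$ otherwise. The remaining entries of $L'U$ are bounded independently of $M$ and $\alpha$. By Lemma 3.2, we can fix $M$ so that $L'$ is a certificate for $\{1,2,3\}$ for every $\alpha\in(0,1]$. These three strategies are unused.

*Step 4: the dynamics.* Let $z=\sum_{l>3}x_l$. Apply Lemma 3.3 to $v=(x_1,x_2,x_3)$, and put

$$P=\sum_{i\le3}\pi_i\ln y_i,\qquad \xi_l=\ln x_l-\sum_{i\le 3}m^l_i\ln x_i\quad(l>3).$$

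Let $\theta=\min_{l,i}m^l_i>0$. For some constant $C$ independent of $\alpha$,

$$\dot P\le-\tfrac s2\|y-\pi\|^2+Cz,\qquad\dot\xi_l\le\alpha+Cz,\qquad x_l\le Ce^{\xi_l+\theta P}.$$

The last bound uses $\prod_ix_i^{m^l_i}\le(\min_{i\le3}x_i)^\theta$ and $\min_iy_i\le e^P$.

The function $P$ attains its maximum $P^*$ at $y=\pi$. Hence there are $\gamma,\delta>0$, independent of $\alpha$, such that $\dot P\le-\gamma$ whenever $P\le P^*-1$ and $z\le\delta$. Decrease $\delta$ and choose $\alpha$ so that $\alpha+C\delta\le\theta\gamma/2$.

Consider the nonempty open set of interior states where

$$P<P^*-1\quad\text{and}\quad C\sum_{l>3}e^{\xi_l+\theta P}<\delta .$$

Along a solution starting there, each $\xi_l+\theta P$ decreases at rate at least $\theta\gamma/2$ as long as $z\le\delta$. Thus $z(t)<\delta e^{-\theta\gamma t/2}$ for all $t\geq 0$, and the solution avoids $\Phi$. □

**Corollary 4.2.** *If $\Phi$ contains a swap, then (i)–(iii) hold if and only if $N\ge4$.*

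**Proof.** Three transient strategies require $N\ge4$. Conversely, suppose the swap is $E^{12}$. Strategies 1, 2 and 3 are transient for $E^{12}+H^4$, and this deviation is not tame on $\{1,2,3\}$. □

## 5. Obstacles to elimination from almost all initial conditions

**Proposition 2.** *Assume either that*

*(a) $\Phi$ consists of the unconditional deviations and of swaps $E^{i_0k}$ with a common $i_0$, or that*

*(b) $N\le5$.*

*Then in every $N\times N$ game, there is a nonempty open set of interior initial conditions whose solutions do not avoid $\Phi$.*

**Proof.** We may assume that some interior solution avoids $\Phi$. Let $T$ be the set of unused strategies, $S=I\setminus T$, and $L$ a certificate for $T$. It suffices to find a Lyapunov stable state with support in $S$.

We first show that a symmetric Nash equilibrium $p$ is Lyapunov stable if

$$p^\top L=0,\qquad p\cdot Ux\ge x\cdot Ux\ \text{ for all $x$ near $p$ with }x(T)=0.\tag{4}$$

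By Lemma 3.1(b), there is $\gamma>0$ with $\frac{d}{dt}x(T)\le-\gamma x(T)$ near $p$. Comparing $x$ with its normalized restriction to $S$ gives $x\cdot Ux-p\cdot Ux\le Cx(T)$ near $p$, for some $C>0$. The function

$$\sum_{i:\,p_i>0}p_i\ln(p_i/x_i)+(C/\gamma)\,x(T)$$

is therefore nonincreasing near $p$. It is nonnegative and vanishes only at $p$, which proves stability.

(a) By Lemma 4.1, $L$ is not unconditional on $T$, so $i_0\in T$. Outside row $i_0$, $L$ coincides with some $H^p$. There are at least three transient strategies, so $p\ne0$, and we rescale $L$ so that $p\in S_N$.

Every strategy in the support of $p$ can be reached from every strategy. So there is a single recurrent class, and it contains this support. Hence $p_{i_0}=0$ and $p^\top L=0$. By Lemma 3.1(b), $p$ is a Nash equilibrium. Finally, if $x(T)=0$, then $p\cdot Ux-x\cdot Ux=\frac12x\cdot Dx\ge0$. Thus (4) holds.

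(b) By Lemma 4.1, $|S|\le2$. All recurrent strategies lie in $S$. There are three cases.

*The rows of $L$ indexed by $S$ vanish.* This includes the case $|S|=1$. A symmetric game with at most two strategies has a neutrally stable strategy. That is, the game restricted to $S$ has an equilibrium $p$ satisfying the inequality in (4). We have $p^\top L=0$, and Lemma 3.1(b) makes $p$ an equilibrium of the full game.

*Some strategy in $S$ leads to the other, and neither leads into $T$.* After rescaling, the rows of $L$ indexed by $S$ coincide with those of $H^p$ for a probability $p$ on $S$. There is a single recurrent class, and we conclude as in (a).

*$S=\{i,j\}$ and $j$ leads into $T$.* Then $j$ is transient, so $i$ is the only recurrent strategy and $e_i^\top L=0$. By Lemma 3.1(b), neither $j$ nor any strategy in $T$ is a best reply to $e_i$. So $e_i$ is a strict equilibrium, hence stable. □

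## 6. A family of 6×6 games

For $0<\alpha\le1/20$, let

$$U_\alpha=\left(\begin{array}{ccc|ccc}
160&-320&160&-6-2\alpha&6-2\alpha&-2\alpha\\
480&0&-480&-6-2\alpha&6-2\alpha&-2\alpha\\
-480&480&0&-6-2\alpha&6-2\alpha&-2\alpha\\ \hline
2+\alpha&2+\alpha&2+\alpha&1&-2&1\\
-6+\alpha&-6+\alpha&-6+\alpha&3&0&-3\\
\alpha&\alpha&\alpha&-3&3&0
\end{array}\right).\tag{5}$$

The lower right block $A$ is an outward RPS game with $(a_i)=(4,2,3)$ and $(b_i)=(2,3,1)$. The upper left block is $160A$. The idea of coupling two RPS games, so that solutions leave the cycle of one for the cycle of the other, is due to Viossat (2014).

**Proposition 3.**

*(a) If $\Phi$ contains $E^{12}$ and $E^{45}$, then strategies 1, 2 and 3 are unused in $U_\alpha$.*

*(b) Every symmetric game close enough to $U_\alpha$ has a unique correlated equilibrium, with support $\{4,5,6\}^2$.*

**Proof.** (a) Let $p=(0,0,0,\frac12,\frac16,\frac13)$ and $L=H^p+\frac12E^{12}+\frac12E^{45}$. Then $p^\top U_\alpha=(\alpha,\alpha,\alpha,0,0,0)$. Writing $\mathbf 1=(1,1,1)^\top$ and $q=(6,-6,0)^\top$, we get

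$$LU_\alpha=\begin{pmatrix}160Z+\alpha\mathbf 1\mathbf 1^\top&\mathbf 1(q+2\alpha\mathbf 1)^\top\\ -q\mathbf 1^\top&Z\end{pmatrix},\qquad Z=\begin{pmatrix}0&3&-3\\-3&0&3\\3&-3&0\end{pmatrix}.$$

So $D_{ij}=0$ if $i,j\ge4$, and $D_{ij}=2\alpha$ otherwise. Thus $L$ is a certificate for $\{1,2,3\}$.

(b) The last three rows of $L$ have no transitions into $\{1,2,3\}$, and their rates are one sixth of the rates (3) of $A$. For a nearby game, replace these by one sixth of the rates (3) of its own lower right block. Then $D$ vanishes on $\{4,5,6\}^2$ by Lemma 3.2, and it is positive elsewhere by continuity. Every deviation is a nonnegative combination of swaps, so every correlated equilibrium is supported on $\{4,5,6\}^2$. It must be the unique correlated equilibrium of that RPS block. □

## 7. Elimination from almost all initial conditions

The exceptional initial conditions are removed by a volume argument. The use of Liouville's formula for the replicator dynamics is classical (see Hofbauer and Sigmund, 1998). Put

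$$Q_U(x)=\sum_ix_iu_{ii}-x\cdot Ux=\sum_{i<j}(u_{ii}+u_{jj}-u_{ij}-u_{ji})\,x_ix_j .$$

**Lemma 7.1.** *In any game, for almost every interior initial condition,*

$$\limsup_{t\to\infty}\frac1t\int_0^tQ_U(x(s))\,ds\le0 .$$

**Proof.** In the coordinates $\eta_i=\ln(x_i/x_N)$, $i<N$, the dynamics is the bounded vector field $\dot\eta_i=(Ux)_i-(Ux)_N$ on $\mathbb R^{N-1}$. Since $\partial x_j/\partial\eta_i=x_j(\delta_{ij}-x_i)$, its divergence is $Q_U$.

The image of a ball $\mathcal B$ at an integer time $n\geq1$ lies in a ball of radius $O(n)$. By Liouville's formula,

$$\int_{\mathcal B}\exp\Big(\int_0^nQ_U\,ds\Big)d\eta=O(n^{N-1}).$$

The subset of $\mathcal B$ where $\int_0^nQ_U\,ds>(N+1)\ln n$ therefore has measure $O(n^{-2})$. The Borel–Cantelli lemma and the boundedness of $Q_U$ give the result. □

**Proposition 4.** *Fix $0<\alpha\le1/20$. In every symmetric game close enough to $U_\alpha$, and for almost every initial condition, $x_4+x_5+x_6$ tends to zero exponentially fast.*

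**Proof.** Suppose that the entries of $U-U_\alpha$ are at most $\varepsilon$ in absolute value. Fix an interior solution satisfying the conclusion of Lemma 7.1. For functions of time, write $f\lesssim g$ if

$$\limsup_{t\to\infty}\,(f-g)/t\le C\varepsilon$$

for a constant $C$ depending only on $\alpha$. Write $f\approx g$ if $f\lesssim g$ and $g\lesssim f$. Put

$$w=x_1+x_2+x_3,\qquad z=x_4+x_5+x_6,\qquad X_i=\int_0^tx_i\,ds,$$

$$\tau=X_1+X_2+X_3,\qquad\sigma=X_4+X_5+X_6=t-\tau .$$

*Step 1: the mean payoffs of the two groups.* From (5),

$$Q_U(x)\ge3x_1x_3+3x_4x_6+\alpha wz-2\varepsilon .$$

Also $x_1x_3/w\le x_1x_3+wz$ and $x_4x_6/z\le x_4x_6+wz$. Lemma 7.1 therefore gives

$$\int_0^t\frac{x_1x_3}{w}\,ds\approx0,\qquad\int_0^t\frac{x_4x_6}{z}\,ds\approx0.\tag{6}$$

Let $G$ and $G'$ be the integrals over $[0,t]$ of the group means $\sum_{i\le3}x_i(Ux)_i/w$ and $\sum_{i\ge4}x_i(Ux)_i/z$. For $v\in\mathbb R^3$, we have $v\cdot Av=v_1(v_1+v_2+v_3)-3v_1v_3$. With (6), this yields

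$$G\approx160X_1-6X_4+6X_5-2\alpha\sigma,\qquad G'\approx X_4+\alpha\tau+\beta,\tag{7}$$

where

$$\beta=\int_0^tw\,\frac{2x_4-6x_5}{z}\,ds\in[-6\tau,\,2\tau].$$

*Step 2: shares within each group.* Let $X=(X_1,\dots,X_6)$. Up to additive constants, $\ln(x_i/w)=(UX)_i-G$ for $i\le3$, and $\ln(x_i/z)=(UX)_i-G'$ for $i\ge4$. Hence

$$\begin{aligned}
\ln(x_1/w)&\approx160(X_3-2X_2),\\
\ln(x_3/w)&\approx160(3X_2-4X_1),\\
\ln(x_4/z)&\approx X_6-2X_5+2\tau-\beta,\\
\ln(x_5/z)&\approx2X_4-3X_6-6\tau-\beta,\\
\ln(x_6/z)&\approx3X_5-4X_4-\beta.
\end{aligned}\tag{8}$$

All left-hand sides are nonpositive. The first two relations give

$$\tau\lesssim X_1+3X_2\lesssim5X_1.\tag{9}$$

Since $\beta\le2\tau$, the last three give $X_6\lesssim2X_5$, $3X_5\lesssim4X_4+2\tau$, and

$$2X_4\lesssim3X_6+8\tau.\tag{10}$$

Consequently

$$t\lesssim\tau+X_4+3X_5\lesssim5X_4+3\tau.\tag{11}$$

Finally, $\ln z\le\ln(z/w)=G'-G+\text{constant}$. By (7) and (9),

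$$\ln z\lesssim7X_4-6X_5+\beta-32\tau+\alpha\tau+2\alpha\sigma.\tag{12}$$

*Step 3: strategy 6 is eliminated.* We have $2\ln x_6\le2\ln(x_6/z)+\ln z$. By (8), (12), the bound $\beta\ge-6\tau$, and (11),

$$\begin{aligned}2\ln x_6&\lesssim-X_4-\beta-32\tau+2\alpha t\\&\le-X_4-26\tau+2\alpha t\\&\lesssim-t/5+2\alpha t\ \le\ -t/10 .\end{aligned}$$

If $\varepsilon$ is small enough, $x_6$ decays exponentially, so $X_6$ is bounded.

*Step 4: the whole second group is eliminated.* Now (10) gives $X_4\lesssim4\tau$, and (11) gives $t\lesssim23\tau$. Also $\sigma\approx X_4+X_5$. Using $\beta\le2\tau$ in (12),

$$\ln z\lesssim(7+2\alpha)X_4+(\alpha-30)\tau\lesssim(9\alpha-2)\tau\le-\tau\lesssim-t/23 .$$

Thus $z$ decays exponentially, provided $\varepsilon$ is below a threshold depending only on $\alpha$. □

**Corollary 7.2.**

*(a) If $\Phi$ contains two swaps involving four distinct strategies, then there is an $N\times N$ game in which almost all solutions avoid $\Phi$ if and only if $N\ge6$.*

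*(b) There is a nonempty open set of symmetric 6×6 games in which every strategy used in correlated equilibrium is eliminated from almost all initial conditions. No symmetric game with fewer strategies has this property.*

**Proof.** Both lower bounds are Proposition 2(b). For $N=6$, relabel the swaps as $E^{12}$ and $E^{45}$, and combine Propositions 3 and 4.

For $N>6$, add to $U_\alpha$ strategies that always earn $-1000$, and against which the first six earn $0$. The deviation $H^p+\frac12E^{12}+\frac12E^{45}$ remains a certificate for $\{1,2,3\}$. The new strategies are strictly dominated by strategy 1, so their shares decay exponentially. They contribute only bounded terms to the integrals in the proof of Proposition 4, which therefore still applies. □

## 8. Discussion

(1) Under the correspondence (3), the equality $a_1a_2a_3=b_1b_2b_3$ is Kolmogorov's criterion for reversibility of $\Lambda$. The construction in Section 4 folds a deviation onto three of its transient strategies so that the resulting chain is irreversible. This irreversibility produces the outward spiral.

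(2) Not every added deviation permits elimination. Suppose that $\Phi$ adds only the cyclic deviation $E^{12}+E^{23}+\dots+E^{N1}$. Each element of $\operatorname{cone}\Phi$ is then either of the form $H^p$ or without transient strategies. By Proposition 1, some used strategy survives along every interior solution of every game.

(3) In Proposition 4, "almost every" cannot be replaced by "every interior". At the equilibrium $(0,0,0,\frac13,\frac13,\frac13)$ of $U_\alpha$, strategies 1, 2 and 3 have growth rate $-2\alpha$. Its stable manifold therefore meets the interior of the simplex.

(4) All results concern the single-population replicator dynamics. Robustness to perturbations of the payoffs is proved for correlated equilibrium in Corollary 7.2(b), and is not claimed for the concept defined by two swaps. We also leave open whether overlapping pairs of swaps, such as $E^{12},E^{23}$ or $E^{13},E^{23}$, permit elimination from almost all initial conditions.
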